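# How Little Diversity Is Enough: A Sharp Threshold on the Number of Views in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for contrastive learning usually let a positive view land anywhere in the latent space, and this *diversity condition* was recently proposed as the weakest support requirement for isometric recovery. We ask how small the support can be when the InfoNCE loss is left unchanged and the encoder is unrestricted. Two possible views per anchor can suffice, in every latent dimension $k\ge3$, and one never does. More precisely, let $\lambda$ be the mean latent cosine of a positive pair, and let $a\le 1/(k\tau)$ be the mean cosine of the von Mises-Fisher law at temperature $\tau$. No mechanism with $d$ views gives recovery at all embedding widths if $\lambda<a+d^{-1/2}$. If $\lambda>a+d^{-1/2}$, then in an explicit range of dimensions and temperatures there are $d$ deterministic augmentations for which the global minimizers are exactly the isometries. Invertible augmentations obey a stricter bound, and finitely many commuting ones never suffice.

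## 1. Introduction

Contrastive learning (CL) trains an encoder to tell related observations from unrelated ones (van den Oord et al., 2018; Chen et al., 2020). One account of its success is that it inverts the process that generated the data. For spherical latents and von Mises-Fisher (vMF) positive pairs at matched temperature, minimizers of the InfoNCE loss recover the latents up to an orthogonal map (Zimmermann et al., 2021).

A vMF view can land anywhere on the sphere, whereas a practical augmentation reaches very little of it. Zaliaduonis et al. (2026) formalize the difference as the ***diversity condition*** $P_Z\ll P_{\tilde Z|z}$. They prove that orthogonal maps stop being optimal when a block of latent coordinates is frozen. They argue that diversity is necessary for recovery, and that inductive bias must compensate when it fails.

Freezing coordinates does two things. It shrinks the support of the conditional, and it creates a quantity that no augmentation changes. To isolate the role of the support, we ask: ***how many different views must an anchor have for the standard loss alone to recover the latent space?***

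The answer is finite, and it comes from a competition between two kinds of features. The true latent has alignment $\lambda$ across positive pairs. If each anchor has only $d$ views, an encoder can instead memorize which points the anchor reaches under repeated augmentation. This feature makes independent inputs nearly orthogonal, yet its alignment can be made essentially as large as $d^{-1/2}$. For well-chosen augmentations, it is the only obstruction. Our contributions are:

- A lower bound for every mechanism: recovery with $d$ views requires $\lambda\ge a+d^{-1/2}$ (Theorem 4.1).
- A matching construction with $d$ deterministic augmentations, giving exact and stable recovery (Theorem 4.2). This determines the minimal number of views (Corollary 4.3).
- An analysis of invertible augmentations. They need about twice as many views or more, and they always fail if they generate an amenable group. Suitable finite sets of rotations succeed (Theorem 4.4 and Proposition 4.5).

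## 2. Related Work

**Identifiability in Contrastive Learning.** The theorem of Zimmermann et al. (2021) has been extended to more general distances and marginals (Matthes et al., 2023) and to anisotropic conditionals (Rusak et al., 2025). In these results the conditional has a density on the latent space. Finitely many transformations are treated by Schmidt et al. (2025), with a different objective that uses sets of pairs known to share a transformation. To our knowledge, no earlier result gives recovery by standard InfoNCE from a finitely supported conditional.

**Augmentations and Spurious Minimizers.** When augmentations preserve a content variable, CL isolates it (von Kügelgen et al., 2021), and the loss can favor shortcuts or distorted geometry (Robinson et al., 2021; Zaliaduonis et al., 2026). Saunshi et al. (2022) construct bad minimizers when different inputs have disjoint augmentations. Their argument uses a disconnected augmentation graph. Theorem 4.1 applies however well the graph is connected.

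**Spectral Analyses.** HaoChen et al. (2021) describe learned features through the spectrum of the augmentation graph. For objectives with exact distribution matching, Klindt et al. (2026) and Nicollier et al. (2026) obtain linear recovery when the latent coordinates are the slowest functions of a diffusion. We use this principle in Lemma A.2. Our task is to decide when it can hold with $d$ views.

**Mathematical Tools.** Our lower bound is a relative of the Alon-Boppana bound (Nilli, 1991) and of the spectral radius bounds of Kesten (1959) and Avez (1976). It also uses Gaussian rounding (Briët et al., 2010). As $a\to0$, the threshold takes the form $d\lambda^2=1$ familiar from Kesten & Stigum (1966). The construction removes randomness in the spirit of Dvoretzky et al. (1951), while keeping infinitely many exact constraints and an operator norm bound. It ends with a Baire category argument of the kind used by De Lellis & Székelyhidi (2009).

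## 3. Preliminaries

### 3.1. Contrastive Learning Framework

Let $\mathcal Z=\mathbb S^{k-1}$ carry the uniform probability measure $\sigma$. Observations are $x=g(z)$ with $g$ injective. An encoder $f$ enters only through the recovery map $h=f\circ g:\mathcal Z\to\mathbb S^{n-1}$. We call $n\ge k$ its *width*. An *isometry* is a map equal almost everywhere to $z\mapsto Az$ with $A^\top A=I_k$.

Put $\beta=1/\tau$. With infinitely many uniform negatives, the normalized InfoNCE loss is (Wang & Isola, 2020)

$$
\mathcal L(h)=-\beta\,\mathbb E\big[h(Z)\cdot h(\tilde Z)\big]+\int\log\int e^{\beta h(z)\cdot h(z')}\,d\sigma(z')\,d\sigma(z).
$$

Define

$$
F(\beta)=\int e^{\beta z\cdot z'}d\sigma(z'),\qquad a=\frac{F'(\beta)}{F(\beta)}=\frac{I_{k/2}(\beta)}{I_{k/2-1}(\beta)} .
$$

Thus $a$ is the mean cosine of the vMF law with concentration $\beta$. Comparing the two Bessel series termwise gives $0<a\le1/(k\tau)$.

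### 3.2. Sampling Mechanism

**Definition 3.1 (Views and Alignment).** A *mechanism* is a conditional law $P_{\tilde Z|z}$ under which $\tilde Z\sim\sigma$ when $Z\sim\sigma$. It has *at most $d$ views* if each $P_{\tilde Z|z}$ is supported on at most $d$ points. Its *alignment* is $\lambda=\mathbb E[Z\cdot\tilde Z]$.

The views and their probabilities may depend on the anchor in any measurable way. We write $Pf(z)=\mathbb E[f(\tilde Z)\mid Z=z]$ for the associated operator on $L^2(\sigma)$. A mechanism with finitely many views violates the diversity condition at every anchor.

**Definition 3.2 (Recovering Mechanism).** A mechanism is *recovering* at temperature $\tau$ if, for every width $n\ge k$, the global minimizers of $\mathcal L$ are exactly the isometries.

We quantify over widths because the learner does not know $k$. We also give bounds for the single width $n=k$.

### 3.3. Spherical Means

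Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. For $|t|<1$, let $M_tf(z)$ be the mean of $f$ over $\{z':z\cdot z'=t\}$. For $k\ge3$, $M_t$ acts on $\mathcal H_\ell$ as the scalar

$$
G_\ell(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\omega\big)^\ell, \tag{1}
$$

where $\omega$ is one coordinate of a uniform point of $\mathbb S^{k-2}$. For fixed $t$ and $k$, we have $G_\ell(t)=O(\ell^{-(k-2)/2})$ and $\dim\mathcal H_\ell=O(\ell^{k-2})$. The projection onto $\mathcal H_\ell$ has a kernel bounded by $\dim\mathcal H_\ell$. See Atkinson & Han (2012, Chapter 2).

## 4. Theoretical Results

The standing assumptions are:

- **(A1)** $k\ge3$, and anchors and negatives are uniform on $\mathcal Z$;
- **(A2)** positives come from a mechanism with alignment $\lambda<1$;
- **(A3)** every measurable unit-norm recovery map is allowed, so there is no inductive bias.

All isometries have the same loss, $\mathcal L_{\rm iso}=-\beta\lambda+\log F(\beta)$.

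### 4.1. Reconstruction Under Too Few Views

**Theorem 4.1 (Loss of Identifiability).** *Consider any mechanism with at most $d$ views, at any temperature.*

1. *If $\lambda<a+d^{-1/2}$, then at every sufficiently large width some $h$ has $\mathcal L(h)<\mathcal L_{\rm iso}$.*
2. *If $\lambda<(1-1/k)\,d^{-1/2}$, or if $d=1$, this happens at every width, including $n=k$.*

*For purely atomic conditionals with mean Shannon entropy $H$, both statements hold with $e^H$ in place of $d$.*

*Proof.* See Appendix A.1. ∎

*Proof sketch.* Let $\mu_z$ be the law of the point reached from $z$ after a long, geometrically distributed number of augmentations. Encode $z$ by a discretization of $\sqrt{\mu_z}$. A view $\tilde z$ of probability $p$ contributes almost $p\mu_{\tilde z}$ to $\mu_z$, so the two codes have inner product at least almost $\sqrt p$. Independent anchors reach disjoint countable sets, so their codes are nearly orthogonal. Moving a small weight $s$ from the latent to this code costs about $\beta s(\lambda-d^{-1/2})$ in alignment at worst, and gains about $\beta sa$ in uniformity.

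The vMF model at matched temperature has $\lambda=a$. At that alignment no finite number of views is recovering, so the standard setting gives no hint that finite support can work.

### 4.2. Reconstruction Under Finite Support

**Theorem 4.2 (Identifiability From $d$ Deterministic Augmentations).** *Suppose that*

$$
a+d^{-1/2}<\lambda<1\qquad\text{and}\qquad a\le\lambda(1-\lambda)/8 .
$$

*Suppose also that either $k\ge20$ and $2\le d\le k$, or $d=2$ and $\lambda\ge0.95$. Then there are $\sigma$-preserving Borel maps $T_1,\dots,T_d:\mathcal Z\to\mathcal Z$, with $z\cdot T_i(z)=\lambda$ for all $z$ and $i$, such that*

$$
P_{\tilde Z|z}=\frac1d\sum_{i=1}^d\delta_{T_i(z)}
$$

*is recovering. Moreover, with a constant $C$ independent of $n$ and $h$,*

$$
\min_{A^\top A=I_k}\int|h(z)-Az|^2d\sigma(z)\le C\big(\mathcal L(h)-\mathcal L_{\rm iso}\big). \tag{2}
$$

*Proof.* See Appendices A.2 to A.4. ∎

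*Proof sketch.* Place the views at the vertices of a regular simplex centered at $\lambda z$. Then $P$ multiplies linear functions by $\lambda$, whatever the orientation of the simplex. A uniformly random orientation would give uniform views and the same identity for $P^*$, but it would use infinitely many views. We choose one orientation per anchor so that both properties survive exactly. The correlations between two views of one anchor also survive, up to a small error in operator norm. Averaging over the views then contracts high frequencies by almost exactly $d^{-1/2}$, and low frequencies are checked using (1).

Taking $\lambda=0.95$ and $k\tau\ge169$ shows that two views suffice in every dimension $k\ge3$. The diversity condition is therefore not necessary for recovery.

It is not sufficient either. Take a mechanism that fails by Theorem 4.1, and replace the view by a uniform point with probability $\varepsilon$. Diversity now holds, but each loss value moves by at most $2\beta\varepsilon$, so the failure persists for small $\varepsilon$. Neither observation concerns the two specific conditionals in the theorems of Zaliaduonis et al. (2026).

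### 4.3. The Minimal Number of Views

**Corollary 4.3 (Sharp Threshold).** *Let $k\ge20$, $a\le\lambda(1-\lambda)/8$ and $\lambda-a>k^{-1/2}$. The least number of views $d^\star$ of a recovering mechanism with alignment $\lambda$ satisfies*

$$
\frac1{(\lambda-a)^2}\ \le\ d^\star\ \le\ \Big\lfloor\frac1{(\lambda-a)^2}\Big\rfloor+1 .
$$

*This determines $d^\star$ unless $(\lambda-a)^{-2}$ is an integer.*

*Proof.* The lower bound is Theorem 4.1. The right side lies between $2$ and $k$, so Theorem 4.2 applies to it. ∎

The temperature hypothesis holds whenever $k\tau\ge8/(\lambda(1-\lambda))$. The last hypothesis asks that the margin $\lambda-a$ exceed the root mean square cosine of two independent points. For example, with $k=128$ and $\tau=0.5$, the corollary gives:

| Alignment $\lambda$ | 0.75 | 0.50 | 0.25 | 0.15 |
|---|---|---|---|---|
| Minimal number of views | 2 | 5 | 19 | 56 |

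### 4.4. Reconstruction Under Invertible Augmentations

An invertible augmentation lets the encoder memorize backward orbits as well as forward ones. This raises the lower bound.

**Theorem 4.4 (Invertible and Commuting Augmentations).** *Let the view be chosen uniformly among $T_1(z),\dots,T_d(z)$, where the $T_i$ are $\sigma$-preserving Borel bijections. If $\lambda<a+\sqrt{2d-1}/d$, the mechanism is not recovering. If the $T_i$ generate an amenable group, for instance if they commute, then isometries are not minimizers at any width or temperature.*

*Proof.* See Appendix A.1. ∎

Since $\sqrt{2d-1}/d\sim\sqrt{2/d}$, such mechanisms need asymptotically at least twice the optimal number of views. If the number of views is not optimized, very regular augmentations suffice.

**Proposition 4.5 (Finitely Many Rotations).** *If $a<\lambda(1-\lambda)$, there is a recovering mechanism with alignment $\lambda$ that applies one of finitely many fixed rotations, chosen independently of the anchor.*

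*Proof.* See Appendix A.5. ∎

## 5. Conclusion

Standard InfoNCE can recover a continuous latent space exactly, without inductive bias, when each anchor has only two possible views. A small support does have a price: with $d$ views, the latent must beat a memorizing feature of alignment $d^{-1/2}$ by the margin $a$. In the range of Corollary 4.3, well-chosen augmentations need nothing more.

**Limitations and future work.** The results concern global minimizers of the population loss with infinitely many negatives, and we report no experiments. The maps in Theorem 4.2 are only measurable and come from an existence proof. We do not know whether continuous maps attain the same threshold, or whether Theorem 4.4 is sharp. Sharpness is also open at equality and outside the hypotheses of Corollary 4.3. For the single width $n=k$, our bounds leave a gap between $(1-1/k)d^{-1/2}$ and $d^{-1/2}+a$.

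## Impact Statement

This work is theoretical. It may help in assessing training pipelines that reuse a small, fixed set of views. We see no societal risk specific to it.

## A. Theoretical Results: Proofs

Throughout, $\mathcal P_m$ is a sequence of finite Borel partitions of $\mathcal Z$ with mesh tending to zero, and $\theta=\lambda-a$.

### A.1. Proofs for Too Few Views

Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^k$ with cross-covariance $tI$, and put

$$
\psi_k(t)=\mathbb E\frac{\xi\cdot\xi'}{|\xi||\xi'|}.
$$

The Hermite expansion of $\xi/|\xi|$ shows that $\psi_k$ is a power series with nonnegative coefficients summing to one. Its linear coefficient is $(\mathbb E|\xi|)^2/k$. This is at least $1-1/k$, because $\operatorname{Var}|\xi|\le1$ by the Gaussian Poincaré inequality. So on $[0,1]$ the function $\psi_k$ is continuous, increasing and convex, with $\psi_k(1)=1$ and $\psi_k(t)\ge(1-1/k)t$.

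**Lemma A.1 (Memorizing Features).** *Let $z\mapsto\mu_z$ be a kernel of purely atomic probability measures on $\mathcal Z$ with $\int\mu_z\,d\sigma(z)=\sigma$. Define unit vectors*

$$
\phi_m(z)=\big(\sqrt{\mu_z(D)}\big)_{D\in\mathcal P_m}.
$$

*Suppose that $\mathbb E[\phi_m(Z)\cdot\phi_m(\tilde Z)]\ge t\ge0$ for all $m$. If $\lambda<a+t$, then $\inf\mathcal L<\mathcal L_{\rm iso}$ at all large widths. If $\lambda<\psi_k(t)$, the same holds at all widths.*

*Proof.* **Step 1: Independent codes become orthogonal.** Fix $z$. The atoms of $\mu_z$ form a $\sigma$-null set, so $\mu_{z'}$ gives them no mass for almost every $z'$. Choose a finite set $S$ of atoms with $\mu_z(S)\ge1-\varepsilon$, and let $S_m$ be the union of the cells that meet $S$. Then $\mu_{z'}(S_m)\to0$. Cauchy-Schwarz, applied inside and outside $S_m$, gives

$$
\phi_m(z)\cdot\phi_m(z')\le\sqrt{\mu_{z'}(S_m)}+\sqrt\varepsilon .
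$$

Hence $\phi_m(z)\cdot\phi_m(z')\to0$ for almost every $(z,z')$.

**Step 2: Large width.** Let $h_{s,m}(z)=(\sqrt{1-s}\,z,\sqrt s\,\phi_m(z))$. By dominated convergence,

$$
\limsup_m\mathcal L(h_{s,m})\le-\beta\big((1-s)\lambda+st\big)+\log F\big((1-s)\beta\big).
$$

At $s=0$ the right side equals $\mathcal L_{\rm iso}$ and has derivative $\beta(\lambda-t-a)$. If this is negative, take $s$ small and then $m$ large. Padding with zeros covers all larger widths.

**Step 3: Width $k$.** Let $\Xi$ be a standard Gaussian matrix with $k$ rows, and let $h_m=\Xi\phi_m/|\Xi\phi_m|$. Averaged over $\Xi$, its alignment is

$$
\mathbb E\,\psi_k\big(\phi_m(Z)\cdot\phi_m(\tilde Z)\big)\ge\psi_k(t).
$$

By Jensen's inequality, the average of the second term of $\mathcal L(h_m)$ is at most

$$
\log\iint\mathbb E_\Xi\, e^{\beta h_m(z)\cdot h_m(z')}\,d\sigma(z)\,d\sigma(z').
$$

By Step 1, for almost every $(z,z')$ the pair $(h_m(z),h_m(z'))$ converges in law to two independent uniform points. The last expression therefore tends to $\log F(\beta)$. If $\lambda<\psi_k(t)$, some realization of some $h_m$ has loss below $\mathcal L_{\rm iso}$. ∎

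**Proof of Theorem 4.1.** Let $p(z,y)=P_{\tilde Z|z}(\{y\})$. For $0<q<1$, put

$$
\mu_z=(1-q)\sum_{j\ge0}q^jP^j(z,\cdot).
$$

These measures are purely atomic and average to $\sigma$. They satisfy

$$
\mu_z=(1-q)\delta_z+q\sum_yp(z,y)\mu_y .
$$

So $\mu_z\ge q\,p(z,y)\mu_y$, and hence $\phi_m(z)\cdot\phi_m(y)\ge\sqrt{q\,p(z,y)}$.

By Jensen's inequality, $\mathbb E\sqrt{p(Z,\tilde Z)}\ge e^{-H/2}$, where $H=-\mathbb E\log p(Z,\tilde Z)$. With at most $d$ views, $H\le\log d$. Apply Lemma A.1 with $t=\sqrt q\,e^{-H/2}$ and $q$ close to one. For $d=1$, use $\psi_k(t)\to1>\lambda$. ∎

**Proof of Theorem 4.4.** Let $\Gamma$ be the group generated by the $T_i$. Let $\varrho$ be the norm on $\ell^2(\Gamma)$ of the random walk with steps $T_i^{\pm1}$, each of weight $1/(2d)$. Kesten (1959) proved that $\varrho\ge\sqrt{2d-1}/d$, and that $\varrho=1$ if $\Gamma$ is amenable.

For $0\le t<\varrho$, choose a nonnegative unit vector $v\in\ell^2(\Gamma)$ with

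$$
\frac1d\sum_i\sum_{\gamma\in\Gamma}v(\gamma)\,v(\gamma T_i^{-1})\ge t .
$$

Put $\mu_z=\sum_\gamma v(\gamma)^2\delta_{\gamma z}$, so that $\mu_{T_iz}=\sum_\gamma v(\gamma T_i^{-1})^2\delta_{\gamma z}$. Cauchy-Schwarz within each cell gives

$$
\phi_m(z)\cdot\phi_m(T_iz)\ge\sum_\gamma v(\gamma)\,v(\gamma T_i^{-1}).
$$

Apply Lemma A.1 with $t$ close to $\varrho$. ∎

### A.2. A Spectral Criterion

**Lemma A.2.** *Suppose that $\theta>0$ and that $P$ and $P^*$ both act on $\mathcal H_1$ as multiplication by $\lambda$. Suppose that for some $\gamma>0$,*

$$
\langle f,Pf\rangle\le(\theta-\gamma)\|f\|^2\qquad\text{for all }f\perp\mathcal H_0\oplus\mathcal H_1 .
$$

*Then (2) holds, and so the mechanism is recovering.*

*Proof.* Let $K$ be the Markov operator with kernel $e^{\beta z\cdot z'}/F(\beta)$. It is positive semidefinite and acts as $a$ on $\mathcal H_1$. Jensen's inequality under $K(z,\cdot)$ gives

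$$
\log\int e^{\beta h(z)\cdot h(z')}d\sigma(z')\ge\log F(\beta)+\beta\big(h(z)\cdot Kh(z)-a\big).
$$

Since $\|h\|=1$, it follows that

$$
\mathcal L(h)-\mathcal L_{\rm iso}\ge\beta\,\langle h,(\theta+K-P)h\rangle,
$$

where operators act coordinatewise. The operator $\theta+K-P$ preserves $\mathcal H_0$, $\mathcal H_1$ and the orthogonal complement of their sum. It equals $\theta$ on the first space and $0$ on the second, and its quadratic form is at least $\gamma$ on the third. If $Bz$ is the $\mathcal H_1$ component of $h$, then

$$
\mathcal L(h)-\mathcal L_{\rm iso}\ge\beta\min(\theta,\gamma)\,\|h-Bz\|^2 .
$$

It remains to replace $B$ by an isometry. Put $S=B^\top B-I$. Since $\|B\|_F\le\sqrt k$, we have $|z^\top Sz|\le(1+\sqrt k)\,|h(z)-Bz|$. Also

$$
\int(z^\top Sz)^2d\sigma=\frac{(\operatorname{tr}S)^2+2\|S\|_F^2}{k(k+2)} .
$$

The polar factor $A$ of $B$ therefore satisfies $\|B-A\|_F\le\|S\|_F\le C_k\|h-Bz\|$. This proves (2). ∎

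### A.3. Choosing One Orientation per Anchor

**Lemma A.3 (Exact Derandomization).** *Let $e_0,\dots,e_d\in\mathcal Z$ satisfy $e_0\cdot e_i=\lambda$ and $e_i\cdot e_j=c$ for distinct $i,j\ge1$, with $|\lambda|,|c|<1$. Fix $L$ and $\varepsilon>0$, and let $\Pi$ be the projection onto $\bigoplus_{\ell\le L}\mathcal H_\ell$. There is a Borel map $R:\mathcal Z\to SO(k)$ with $R(z)e_0=z$ such that the maps $T_i(z)=R(z)e_i$ and the operators $S_if=f\circ T_i$ satisfy:*

- *(a) $T_i$ preserves $\sigma$, and $\mathbb E[Z\mid T_i(Z)]=\lambda T_i(Z)$;*
- *(b) $\|S_i^*S_j-M_c\|\le\varepsilon$ for $i\ne j$;*
- *(c) $\|\Pi(S_i-M_\lambda)\|\le\varepsilon$.*

*Proof.* Let $\nu$ be Haar probability measure on $X=SO(k)$, and put $z_i(x)=xe_i$. Conditional expectations refer to $\nu$. We will deform $\nu$ into a measure under which $x$ is a function of $z_0$.

Put $M=M_\lambda+M_c$. For distinct $i,j\in\{0,\dots,d\}$,

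$$
\mathbb E\big[\,|f(z_j)|\,\big|\,z_i\big]\le (M|f|)(z_i).
$$

By Section 3.3, $M$ is compact. The fifth and higher powers of $M$ and of $M_c$ have bounded kernels, because $\sum_{\ell\ge1}\ell^{k-2}\ell^{-5(k-2)/2}<\infty$.

**Step 1: Small constraint errors can be repaired.** Put $v_0=1$, and for $i\ge1$ put

$$
v_i=\Big(1,\ \sqrt{\tfrac{k-1}{1-\lambda^2}}\,(z_0-\lambda z_i)\Big).
$$

For $u\in L^2(X)$, define $\mathcal C_iu(y)=\mathbb E[uv_i\mid z_i=y]$ and $\mathcal C=(\mathcal C_0,\dots,\mathcal C_d)$. For a density $\rho$, the equation $\mathcal C\rho=\mathcal C1$ says that under $\rho\nu$ all the $z_i$ are uniform, and that for $i\ge1$ the conditional mean of $z_0$ given $z_i$ is $\lambda z_i$.

We claim that for every bounded $u$ there is $w$ with

$$
\mathcal Cw=\mathcal Cu,\qquad\|w\|_\infty\le C\|\mathcal Cu\|_\infty, \tag{3}
$$

where $C$ does not depend on $u$.

Regard $\mathcal C$ as a map into the Hilbert space of square-integrable tuples $\Phi$ on $\mathcal Z$ with $\Phi_0(y)\in\mathbb R$ and $\Phi_i(y)\in\mathbb R\oplus y^\perp$. Its adjoint is $\mathcal C^*\Phi=\sum_i\Phi_i(z_i)\cdot v_i$. Given $z_i=y$, the second moment of $v_i$ is the identity on the corresponding space. Hence $\mathcal C\mathcal C^*=I+N$, where $N$ is self-adjoint and $|N\Phi|\le C\,M|\Phi|$ pointwise.

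It follows that $N$ is bounded on $L^\infty$ and that $N^5$ is bounded from $L^2$ to $L^\infty$. So $N^5$ is Hilbert-Schmidt, and $N$ is compact. Thus $I+N$ has closed range. This range equals $(\ker\mathcal C^*)^\perp$, so it contains $\mathcal Cu$. Solve $(I+N)\Phi=\mathcal Cu$ with $\|\Phi\|_2\le C\|\mathcal Cu\|_2$. The identity

$$
\Phi=\sum_{j=0}^4(-N)^j\mathcal Cu-N^5\Phi
$$

gives $\|\Phi\|_\infty\le C\|\mathcal Cu\|_\infty$. Then $w=\mathcal C^*\Phi$ satisfies (3).

**Step 2: Perturbations that are small in operator norm.** For bounded $u$, define operators on $L^2(\sigma)$ and a seminorm by

$$
\langle f,B_{ij}(u)g\rangle=\int f(z_i)g(z_j)\,u\,d\nu,\qquad
[u]=\sum_{\substack{i,j\ge1\\ i\ne j}}\|B_{ij}(u)\|+\sum_{i\ge1}\|\Pi B_{0i}(u)\| .
$$

For a uniformly bounded sequence $u_m$, we claim:

- **(F1)** If $\|u_m\|_1\to0$, then $[u_m]\to0$.
- **(F2)** Suppose that $u_m$ is random, has mean zero at each point, and has independent restrictions to the sets $\{z_0\in D\}$, $D\in\mathcal P_m$. Then $[u_m]\to0$ in probability. The same holds for $\|\mathbb E[\chi u_m\mid z_i]\|_2$, for each bounded $\chi$ and each $i\ge1$.

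First, for $i\ge1$,

$$
\|\mathbb E[\chi u\mid z_i]\|_2^2=\mathbb E\big[\chi(x)\chi(x')u(x)u(x')\big], \tag{4}
$$

where $x,x'$ are conditionally independent copies given $z_i$. Almost surely $z_0(x)\ne z_0(x')$, since both are uniform on a sphere of dimension $k-2\ge1$. Summing (4) over $\chi=Y(z_0)$, with $Y$ in an orthonormal basis of the range of $\Pi$, bounds $\|\Pi B_{0i}(u)\|^2$.

Next, let $B=B_{ij}(u)$ with distinct $i,j\ge1$. Draw $y_0\sim\sigma$. Draw $x_1\sim\nu(\cdot\mid z_i=y_0)$ and set $y_1=z_j(x_1)$. Draw $x_2\sim\nu(\cdot\mid z_j=y_1)$ and set $y_2=z_i(x_2)$. Continue alternately up to $y_6$. The sequence $(y_s)$ is a Markov chain with operator $M_c$, so $(y_0,y_6)$ has a bounded density. The kernel of $(BB^*)^3$ is this density multiplied by $\mathbb E[\prod_su(x_s)\mid y_0,y_6]$. Bounding the operator norm by the Hilbert-Schmidt norm gives

$$
\|B\|^{12}\le C\,\mathbb E\prod_{s=1}^6u(x_s)u(x_s'), \tag{5}
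$$

where $(x'_s)$ is a conditionally independent copy of $(x_s)$ given $(y_0,y_6)$.

Almost surely, $z_0(x_1)$ differs from the other eleven anchors in (5). For $s\ge2$, this holds because $z_0(x_s)$ has no atoms given $x_1,\dots,x_{s-1}$. For the copy, recall that $M_c^5$ has a bounded kernel. The law of $x_1$ given $(y_0,y_6)$ is therefore absolutely continuous with respect to $\nu(\cdot\mid z_i=y_0)$. So, conditionally, $z_0(x_1)$ has no atoms and is independent of the copy.

Each rotation in (4) and (5) has marginal law $\nu$. Both expressions are therefore $O(\|u_m\|_1)$, which proves (F1). For (F2), average (4) and (5) over the randomness of $u_m$. The integrand vanishes unless the first anchor shares a cell of $\mathcal P_m$ with another anchor. The probability of this event tends to zero.

**Step 3: Enlarging an exceptional set.** Fix $\eta>0$. We claim that every $A_0\subset\mathcal Z$ of sufficiently small measure lies in a set $A$ with

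$$
\sigma(A)\le2\sigma(A_0),\qquad M1_A\le\eta\ \text{ outside }A. \tag{6}
$$

The functions $1_E/\sqrt{\sigma(E)}$ tend weakly to zero as $\sigma(E)\to0$, and $M$ is compact. So $\|M1_E\|_2^2\le\eta^2\sigma(E)/2$ whenever $\sigma(E)$ is small enough. Define increasing sets

$$
A_{s+1}=A_0\cup\{M1_{A_s}>\eta\}.
$$

Chebyshev's inequality and induction give $\sigma(A_{s+1})\le\sigma(A_0)+\sigma(A_s)/2\le2\sigma(A_0)$. The union of these sets satisfies (6).

**Step 4: Making the orientation nearly deterministic.** Call $\rho$ *admissible* if it is bounded above and below by positive constants, $\mathcal C\rho=\mathcal C1$, and $[\rho-1]<\varepsilon$. The constant $1$ is admissible. For a probability measure $\mu$ on $X$, put

$$
V(\mu)=\inf_\Psi\int\|x-\Psi(z_0(x))\|_F^2\,d\mu(x),
$$

with the infimum over continuous matrix-valued $\Psi$. Allowing bounded Borel $\Psi$ gives the same value.

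We claim that for admissible $\rho$ and $0<\gamma<1$, there are admissible $\rho_m$ with $\rho_m\nu\to\rho\nu$ weakly and

$$
\limsup_mV(\rho_m\nu)\le4k\gamma+\gamma^2. \tag{7}
$$

Choose a Borel map $R_0:\mathcal Z\to X$ with $R_0(z)e_0=z$. Partition the stabilizer of $e_0$ into finitely many Borel sets $H_\alpha$ of positive Haar measure and diameter at most $\gamma$. Put

$$
X_\alpha=\{x:R_0(z_0(x))^{-1}x\in H_\alpha\},\qquad p_\alpha(z)=\mathbb E[\rho1_{X_\alpha}\mid z_0=z].
$$

The $p_\alpha$ are bounded away from zero and sum to one.

Draw independent uniform variables $U_D\in[0,1]$ for $D\in\mathcal P_m$. For $z\in D$, let $\alpha(z)$ be the $U_D$-quantile of the distribution $(p_\alpha(z))_\alpha$. Define

$$
u_m(x)=\rho(x)\Big(\frac{1\{x\in X_{\alpha(z_0)}\}}{p_{\alpha(z_0)}(z_0)}-1\Big),\qquad z_0=z_0(x).
$$

These functions satisfy the hypotheses of (F2), and $\mathcal C_0u_m=0$. The probability density $\rho+u_m$ is carried by rotations within $\gamma$ of a Borel function of $z_0$ with values in $X$. By (F2), we can pass to a subsequence and fix realizations such that

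$$
[u_m]\to0,\qquad\|\mathcal Cu_m\|_2\to0,\qquad u_m\nu\to0\ \text{ weakly}.
$$

To use (3) we need an error that is small uniformly. Choose $\eta_m\to0$ so slowly that the sets $\{|\mathcal Cu_m|>\eta_m\}$ have measure tending to zero and Step 3 applies to them with $\eta=\eta_m$. Call the enlarged sets $A^{(m)}$, and put

$$
u_m'=u_m\prod_{i=0}^d1\{z_i\notin A^{(m)}\}.
$$

Then $\|u'_m-u_m\|_1\to0$. On $A^{(m)}$ we have $\mathcal Cu'_m=0$. Outside it,

$$
|\mathcal Cu_m'|\le|\mathcal Cu_m|+C\,M1_{A^{(m)}}\le C'\eta_m ,
$$

with constants independent of $m$. By (3), there are $w_m$ with $\mathcal Cw_m=\mathcal Cu'_m$ and $\|w_m\|_\infty\to0$. Set

$$
\rho_m=\rho+(1-\gamma)(u_m'-w_m).
$$

Then $\mathcal C\rho_m=\mathcal C1$ exactly. Since $u'_m\ge-\rho$, we have $\rho_m\ge\gamma\rho-\|w_m\|_\infty$. By (F1) and $[u_m]\to0$, we have $[\rho_m-\rho]\to0$. So $\rho_m$ is admissible for large $m$.

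Finally, $\rho_m$ differs from $\gamma\rho+(1-\gamma)(\rho+u_m)$ by $o(1)$ in $L^1$. This gives the weak convergence. It also gives (7), because $X$ has squared diameter at most $4k$.

**Step 5: Passing to the limit.** Let $\mathcal A$ be the weak closure of $\{\rho\nu:\rho\text{ admissible}\}$. It is a nonempty compact metrizable space. The function $V$ is an infimum of weakly continuous functions, so each set $\{V<1/j\}$ is open in $\mathcal A$. By Step 4, each is dense. Baire's theorem gives $\mu\in\mathcal A$ with $V(\mu)=0$.

Thus $x=R(z_0(x))$ holds $\mu$-almost surely for some Borel $R$. The constraints $\mathcal C\rho=\mathcal C1$ can be tested on continuous functions, so they pass to $\mu$. This gives $z_0\sim\sigma$ and (a). Replace $R$ by $R_0$ on the null set where $R(z)\notin SO(k)$ or $R(z)e_0\ne z$.

For continuous $f,g$ and distinct $i,j\ge1$, the inequality

$$
\Big|\int f(z_i)g(z_j)\,d(\mu-\nu)\Big|\le\varepsilon\|f\|_2\|g\|_2
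$$

also passes to the limit, and it gives (b) by density. The same argument with $(\Pi f)(z_0)\,g(z_i)$ gives (c). ∎

### A.4. Proof of Theorem 4.2

Put $r=d^{-1/2}$, so that $r<\theta<\lambda$. Fix $e_0\in\mathcal Z$. Since $d\le k$, there is a regular simplex of unit vectors $\xi_1,\dots,\xi_d\perp e_0$ with sum zero. Let $e_i=\lambda e_0+\sqrt{1-\lambda^2}\,\xi_i$. Then

$$
\frac1d\sum_{i=1}^de_i=\lambda e_0,\qquad e_i\cdot e_j=c:=\frac{\lambda^2-r^2}{1-r^2}\in(0,1)\quad(i\ne j,\ i,j\ge1).
$$

**Step 1: A scalar inequality.** Define

$$
\Delta_\ell=\theta^2-r^2+\big(\theta-G_\ell(\lambda)\big)^2-(1-r^2)G_\ell(c).
$$

We show that $\inf_{\ell\ge2}\Delta_\ell>0$.

In (1) we have $\mathbb E\omega^2=1/(k-1)\le1/2$ and $\mathbb E\omega^4=\delta:=3/(k^2-1)$. For $0\le t<1$ and $\ell\ge2$,

$$
G_\ell(t)\le t^2+\delta(1-t^2). \tag{8}
$$

Indeed, (1) gives $G_2(t)\le t^2$ and $G_3(t)\le t^3$. For $\ell\ge4$ it gives $|G_\ell(t)|\le\mathbb E(t^2+(1-t^2)\omega^2)^2$, which is at most the right side of (8).

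Write $s=1-\lambda^2$, $b=\lambda(1-\lambda)$ and $w=\lambda^2-\theta^2$. The hypothesis $a\le b/8$ gives

$$
w\le2a\lambda\le b\lambda/4\le s/8 .
$$

Using (8), together with $(1-r^2)c=\lambda^2-r^2$ and $(1-r^2)(1-c)=s$, we obtain

$$
\Delta_\ell\ge cs-w-\delta s(1+c)+\big(\tfrac78b-\delta s\big)_+^2 . \tag{9}
$$

The right side does not depend on $\ell$, and it is positive if $c-\delta(1+c)>1/8$. This covers $d=2$ and $\lambda\ge0.95$, where $c>4/5$ and $\delta\le3/8$. It also covers $k\ge20$ and $c\ge1/2$.

It remains to treat $k\ge20$ and $c<1/2$. Since $r^2\le1/2$, we have $c\ge1-2s$, so $\lambda^2<3/4$. Since $r<\theta$, we have $c>w/(s+w)$. Therefore

$$
cs-w\ge-\frac{w^2}s\ge-\frac{b^2\lambda^2}{16s}\ge-\frac3{16}b^2 .
$$

As $b\le1/4$, the last term of (9) is at least $\frac{49}{64}b^2-\frac7{16}\delta s$. Hence

$$
\Delta_\ell\ge\tfrac{37}{64}b^2-2\delta s .
$$

The function $b^2/s=\lambda^2(1-\lambda)/(1+\lambda)$ is log-concave, and $\lambda\in[k^{-1/2},\sqrt3/2]$. At both endpoints it is at least $0.6/k$. For $k\ge20$,

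$$
\frac{37}{64}\cdot\frac{0.6}k>\frac6{k^2-1}=2\delta .
$$

This proves the claim. Put $\Delta=\min\{\theta^2-r^2,\ \inf_{\ell\ge2}\Delta_\ell\}>0$.

**Step 2: The mechanism.** Let $\varepsilon=\Delta/12$, and choose $L\ge2$ with $|G_\ell(c)|\le\varepsilon$ for all $\ell>L$. Take the maps $T_i$ from Lemma A.3, so that $P=\frac1d\sum_iS_i$. Since $R(z)$ is a rotation with $R(z)e_0=z$,

$$
z\cdot T_i(z)=\lambda,\qquad\frac1d\sum_iT_i(z)=\lambda z .
$$

So $P$ acts as $\lambda$ on $\mathcal H_1$. By (a), so does $P^*$.

**Step 3: The remaining spectrum.** Let $f\perp\mathcal H_0\oplus\mathcal H_1$ have norm one and harmonic components $f_\ell$. Write $f'=\Pi f$ and $f''=f-f'$. Since $S_i^*S_i=I$, property (b) and the choice of $L$ give

$$
\|Pf\|^2\le r^2+(1-r^2)\langle f',M_cf'\rangle+2\varepsilon .
$$

Property (c) gives

$$
\langle f',Pf\rangle\le\langle f',M_\lambda f'\rangle+\varepsilon,\qquad\|\Pi Pf\|^2\ge\|M_\lambda f'\|^2-2\varepsilon .
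$$

By the inequality of arithmetic and geometric means,

$$
2\theta\langle f'',Pf\rangle\le\theta^2\|f''\|^2+\|Pf\|^2-\|\Pi Pf\|^2 .
$$

Combining these bounds,

$$
2\theta\big(\theta-\langle f,Pf\rangle\big)\ge\sum_{\ell=2}^L\Delta_\ell\|f_\ell\|^2+(\theta^2-r^2)\|f''\|^2-6\varepsilon\ge\frac\Delta2 .
$$

Lemma A.2 now applies with $\gamma=\Delta/4$. ∎

### A.5. Proof of Proposition 4.5

We use the theorem of Margulis, Sullivan and Drinfeld (see Lubotzky, 1994): for $k\ge3$, some finitely supported probability measure on $SO(k)$ acts by convolution on the mean-zero subspace of $L^2(SO(k))$ with norm less than one. Let $\nu_m$ be its convolution powers. By the Peter-Weyl theorem, $\int\pi\,d\nu_m\to\int\pi\,d\nu$ in operator norm for every unitary representation $\pi$.

Take $\pi(x)f=f\circ x^{-1}$ on $L^2(\sigma)$. Tensoring $\pi$ with finite-dimensional representations shows that

$$
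\int w\pi\,d\nu_m\to\int w\pi\,d\nu
$$

in norm whenever $w$ is a matrix coefficient. By uniform approximation, this holds for every continuous $w$.

Let $w$ be the heat kernel of $SO(k)$ at the time for which $\int w(x)\,x\,d\nu=\lambda I$. It is continuous and strictly positive. The operator $\int w\pi\,d\nu$ acts on $\mathcal H_\ell$ as $\lambda^{\ell(\ell+k-2)/(k-1)}$, which is at most $\lambda^2$ for $\ell\ge2$.

The constant $1$ and the matrix entries of $x$ are linearly independent on $SO(k)$. Their Gram matrices under $\nu_m$ therefore converge to an invertible matrix. So we can add to $w$ a combination of these functions, tending uniformly to zero, to obtain $w_m$ with

$$
\int w_m\,d\nu_m=1,\qquad\int w_m(x)\,x\,d\nu_m=\lambda I .
$$

For large $m$ the function $w_m$ is positive. Draw $x\sim w_m\nu_m$ and set $\tilde Z=x^{-1}Z$. Then $P$ and $P^*$ act as $\lambda$ on $\mathcal H_1$, and $P$ has norm at most $\lambda^2+o(1)$ on $(\mathcal H_0\oplus\mathcal H_1)^\perp$. Since $\lambda^2<\lambda-a$, Lemma A.2 applies for large $m$. ∎
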